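# Naive Bayesian Learning with Capped Confidence

Claude

*Autonomous unpublished manuscript*

**Abstract.** If agents can report only whether they are informed, seeds inside a cluster lose their influence on the consensus. If agents report their confidence and update as naive Bayesians, this blocking disappears, but confidence grows without bound. We ask how much confidence is needed. We cap it at $M$ signals, so that $M=1$ and $M=\infty$ give the two known models. On every network of bounded degree, blocking is complete when $\log M$ is small compared with the typical distance to the seeds. The eigenvector equation of the uncapped model returns when $\log M$ is large compared with the diameter. In between, we express influence through the growth rate of path counts. For $d$-regular networks on $N$ agents, $d\ge3$, this gives a sharp threshold $M=N^{\kappa_d}$, where $\kappa_d=\frac{(d+1)\log(d+1)}{(d-2)\log(d-1)}-1$. Below it, every such network underweights the center of a seeded neighborhood. Above it, random regular networks weight the seeds asymptotically equally, wherever they are placed.

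## 1 Introduction

Suppose that a few closely connected people, the *seeds*, receive signals about a new technology. Does society use the signals of those in the middle of the group?

Two models give opposite answers. In the model of Banerjee, Breza, Chandrasekhar and Mobius [2], each agent averages the opinions of her informed neighbors. Three adjacent seeds on a long cycle then receive weights close to $(1/2,0,1/2)$, so the middle seed is blocked. In the naive Bayesian model of Anunrojwong and Sothanaphan [1], agents also communicate their confidence, and the weights are $(1/3,1/3,1/3)$. Anunrojwong and Sothanaphan conclude that communicating confidence solves the clustered seeding problem.

However, a naive Bayesian agent counts every echo of a signal as new evidence. She eventually claims far more signals than there are people. It is natural to ask what remains of the conclusion if she never claims more than $M$ signals, for instance $M=N$. One might expect a moderate cap to be enough for three seeds. We show that on the cycle the cap must be exponential in $N$ before the middle seed has any weight in the limit, and superexponential before she has her fair share.

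### 1.1 Contributions

Write $c_s$ for the weight of seed $s$ in the consensus, $N(s)$ for the set consisting of $s$ and her neighbors, and $r$ for the spectral radius of the adjacency matrix with self-loops. Call $s$ *surrounded* if all of $N(s)$ is seeded. Without a cap, the weights are proportional to eigenvector centralities, so a surrounded seed satisfies $c_s=r^{-1}\sum_{s'\in N(s)}c_{s'}$. The following summarizes Theorems 5.1 and 5.2.

**Theorem 1.1.** *Consider a sequence of connected undirected networks of bounded degree, with arbitrary seed sets and caps.*

1. *If the distance from a random agent to the seeds, divided by $\log(2M)$, tends to infinity in probability, then the total weight of the surrounded seeds tends to $0$.*
2. *If $\log M$ divided by the diameter tends to infinity, then every surrounded seed satisfies $c_s=(r^{-1}+o(1))\sum_{s'\in N(s)}c_{s'}$.*

Our Master Theorem 5.4 covers the range in between. The consensus is an average of the agents' first impressions. Each first impression nearly satisfies the eigenvector equation, but with $r$ replaced by the factor by which that agent's evidence is growing when it reaches the cap. When the seeds are a leader $o$ and her neighbors, this determines $c_o$ on every network for most large caps.

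For regular networks the answer is explicit. The function $b_d$ below is defined in Section 3.2. Weakly Ramanujan networks, defined in Section 6.3, include random regular networks with probability tending to $1$.

**Theorem 1.2.** *Fix $d\ge3$ and $\kappa>0$, let $M=N^\kappa$ with $N\to\infty$, and put*
$$\kappa_d=\frac{(d+1)\log(d+1)}{(d-2)\log(d-1)}-1 .$$

1. *Let $\kappa<\kappa_d$ and let the seed set be $N(o)$. On every sequence of connected $d$-regular networks,*
$$\limsup c_o\le b_d\big(\kappa\log(d-1)\big)<\frac1{d+1}.$$
*On weakly Ramanujan networks, $c_o\to b_d(\kappa\log(d-1))$.*
2. *Let $\kappa>\kappa_d$. On weakly Ramanujan networks, $\sum_{s\in S}\big|c_s-1/|S|\big|\to0$, uniformly over all nonempty seed sets $S$.*

Section 2 defines the model, and Section 3 collects facts about counting paths. Section 4 represents the consensus by first impressions. Section 5 treats general networks and Section 6 regular ones. Section 7 gives consequences for seeding.

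### 1.2 Related Literature

The closest works are the two endpoints of our family. The case $M=\infty$ is the model of [1]; see also Rahimian and Jadbabaie [11]. For $M=1$, Banerjee et al. [2] show that a seed's influence is essentially the degree-weighted share of agents who first hear the news from her. Proposition 4.2 extends their idea to every cap. Its proof uses the monotonicity of a reversible measure, a familiar device for random walks with time-varying conductances [3]. We know of no earlier analysis of $1<M<\infty$.

Blocking resembles gene surfing, in which an expanding population descends from the individuals at its front [5, 6]. Comparing path counts by inserting and deleting local patterns is an idea from the theory of ratio limit theorems [7, 8]. The mixing estimate in Section 6.3 is the argument of Lubetzky and Peres [10], applied to a walk started from a set.

## 2 Model

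### 2.1 Social Network

The network is a connected undirected graph on $N\ge2$ agents, with a self-loop at each agent and no multiple edges. Its adjacency matrix $A$ has spectral radius $r$. The neighborhood $N(i)$ contains $i$, and $\Delta=\max_i|N(i)|$, so $2\le r\le\Delta$. The network is *$d$-regular* if everyone has $d$ neighbors besides herself, in which case $r=\Delta=d+1$.

Paths may repeat vertices, and a step along a self-loop is called a *pause*. The seeds form a nonempty set $S$, and $\rho_i$ is the distance from $i$ to $S$. Logarithms are natural unless a base is shown.

### 2.2 Belief Updates

As in [1], agents share a prior $f_*$, and $g_i^{(t)}$ is agent $i$'s belief in round $t$ divided by the prior. Agent $i$ also has a *confidence* $\tau_i^{(t)}$, the number of signals on which she takes her belief to rest. Seeds start with confidence $1$. Everyone else starts with the prior and confidence $0$.

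**Definition 2.1.** Fix a cap $1\le M<\infty$. Let
$$\sigma_i^{(t+1)}=\sum_{j\in N(i)}\tau_j^{(t)},\qquad \phi_i^{(t+1)}=\min\big\{1,\,M/\sigma_i^{(t+1)}\big\},$$
with $\phi_i^{(t+1)}=1$ if $\sigma_i^{(t+1)}=0$. The *capped update* is
$$g_i^{(t+1)}\propto\Big(\prod_{j\in N(i)}g_j^{(t)}\Big)^{\phi_i^{(t+1)}},\qquad \tau_i^{(t+1)}=\phi_i^{(t+1)}\sigma_i^{(t+1)} .$$

Thus an agent performs the naive Bayesian update, and scales all her evidence down proportionally if it exceeds $M$ signals. By induction, $g_i^{(t)}\propto\prod_{s\in S}(g_s^{(0)})^{q_{si}^{(t)}}$, where
$$q_{si}^{(0)}=\mathbf 1\{s=i\},\qquad q_{si}^{(t+1)}=\phi_i^{(t+1)}\sum_{j\in N(i)}q_{sj}^{(t)},\qquad \sum_{s\in S}q_{si}^{(t)}=\tau_i^{(t)}.\tag{1}$$
The *share* of seed $s$ in agent $i$'s belief is $x_{si}^{(t)}=q_{si}^{(t)}/\tau_i^{(t)}$, taken to be $0$ if $\tau_i^{(t)}=0$. We will see that it converges to a limit $c_s$ independent of $i$, the *weight* of $s$. Our results concern only the recursion (1), so they do not depend on the form of the beliefs.

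The main example is a flat prior with independent signals $\mu_s\sim\mathcal N(\theta^*,1)$. The consensus opinion is then $\sum_sc_s\mu_s$. Its variance $\sum_sc_s^2$ is smallest when the weights are equal. For $M=1$, every agent averages the opinions of her informed neighbors, as in [2]. Removing the cap gives the Gaussian model of [1].

## 3 Mathematical Preliminaries

### 3.1 Ratios of Path Counts

The next lemma lets us recover a one-step ratio of path counts from their growth over many steps.

**Lemma 3.1.** *Fix agents $s,j$ and let $a_t=(A^t)_{sj}$. Suppose that $1\le m\le n$ and $a_n>0$, and put $\xi=a_{n-1}/a_n$. Then*
$$a_{n-m}\ge a_n\,(\xi-m/n)_+^{\,m},\qquad a_{n+m}\ge a_n\,(\xi+m/n)^{-m}.$$

*Proof.* We have $a_t=\sum_k\binom tk e_k$, where $e_k=((A-\mathrm{Id})^k)_{sj}\ge0$. Choose $k$ with probability $\binom nke_k/a_n$, and let $J=n-k$ be the number of pauses. Since $\binom{n-1}k/\binom nk=J/n$, we have $\mathbb E[J/n]=\xi$. Moreover,
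$$\frac{\binom{n-m}k}{\binom nk}=\prod_{u=0}^{m-1}\frac{(J-u)_+}{n-u}\ge\Big(\frac{J-m}n\Big)_+^m,\qquad \frac{\binom{n+m}k}{\binom nk}=\prod_{u=1}^m\frac{n+u}{J+u}\ge\Big(\frac{J+m}n\Big)^{-m}.$$
The expectations of the left sides are at most $a_{n-m}/a_n$ and $a_{n+m}/a_n$, respectively. The right sides are convex in $J$, so Jensen's inequality finishes the proof. ∎

### 3.2 Paths in the Regular Tree

Fix $d\ge2$. For $y>0$ and $u\ge1$, put
$$\lambda(y)=y+1+\frac{d-1}y,\qquad H(u)=\inf_{y>0}\big[u\log\lambda(y)-\log y\big].$$
The function $\log\lambda$ is strictly convex in $\log y$. For $u>1$, the infimum is therefore attained at the unique $y=y(u)>\sqrt{d-1}$ with
$$u=\frac{\lambda(y)}{y-(d-1)/y},$$
and $H'(u)=\log\lambda(y(u))$. This derivative decreases strictly from $\infty$ to $\log(1+2\sqrt{d-1})>1$. Also $H(u)\to H(1)=0$ as $u\downarrow1$. Hence $H$ has an increasing convex inverse $R:[0,\infty)\to[1,\infty)$ with $R'<1$.

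Let $\Gamma(z)=e^{-1/z}$ for $z>0$ and $\Gamma(0)=0$. This function is increasing and $1$-Lipschitz. Define
$$b_d(z)=\Gamma(R'(z)).$$
Then $b_d$ is continuous and increases strictly from $0$ to $1/(1+2\sqrt{d-1})$. Explicitly, for $y>\sqrt{d-1}$,
$$b_d(z)=\frac1{\lambda(y)}\quad\text{when}\quad z=\frac{\lambda(y)\log\lambda(y)}{y-(d-1)/y}-\log y.$$
For $d\ge3$, the choice $y=d-1$ gives
$$H\Big(\frac{d+1}{d-2}\Big)=\kappa_d\log(d-1),\qquad b_d\big(\kappa_d\log(d-1)\big)=\frac1{d+1}.\tag{2}$$

Let $w_t(\ell)$ count the paths of length $t$ between two given vertices at distance $\ell$ in the infinite $d$-regular tree with self-loops. The following estimate is standard, and we include its short proof.

**Lemma 3.2.** *For $1\le\ell\le t$,*
$$\ell H(t/\ell)-O_d(\log(t+1))\le\log w_t(\ell)\le\ell H(t/\ell).$$
*In particular, $w_t(\ell)\le\lambda(y)^ty^{-\ell}$ for all $y>0$.*

*Proof.* Orient the tree so that each vertex has one parent and $d-1$ children, and count the paths from a vertex to its $\ell$th ancestor. A path is a word whose letters are one up-step, one pause and $d-1$ down-steps. The number $Z$ of words with final height $\ell$ is the coefficient of $y^\ell$ in $\lambda(y)^t$. So $w_t(\ell)\le Z\le\lambda(y)^ty^{-\ell}$.

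Conversely, such a word ends at the $\ell$th ancestor if its height never exceeds $\ell$. Every such word has a cyclic shift with this property, namely the one starting just after a maximum of the height. Hence $w_t(\ell)\ge Z/t$.

The case $t=\ell$ is trivial. For $t>\ell$, let $y=y(t/\ell)$ and $(a,b,c)=t\,(y,1,(d-1)/y)/\lambda(y)$. Then $a+b+c=t$, $a-c=\ell$, and
$$t\log t-a\log a-b\log b-c\log c+c\log(d-1)=\ell H(t/\ell).$$
Round $c$ down and adjust $a,b$ to keep the two constraints. Each number moves by at most $2$. By Stirling's formula, the resulting term $\frac{t!}{a!\,b!\,c!}(d-1)^c$ of $Z$ has logarithm $\ell H(t/\ell)-O_d(\log(t+1))$. ∎

In a $d$-regular network, let $(B_\ell)_{ij}$ count the paths of length $\ell$ from $i$ to $j$ that neither pause nor backtrack. For $\ell\ge1$, the rows of $B_\ell$ sum to $d(d-1)^{\ell-1}$. Lifting paths to the covering tree gives
$$A^t=\sum_{\ell=0}^t w_t(\ell)B_\ell .\tag{3}$$

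## 4 Understanding the Model

### 4.1 Saturation

Let $P_i^{(t)}=\sum_{s\in S}(A^t)_{si}$ be the number of paths of length $t$ from the seeds to $i$. It is nondecreasing in $t$ and at most $\Delta^t$. For any $M>0$, define the *saturation time*
$$T_i(M)=\min\{t:P_i^{(t)}\ge M\}.$$
An agent behaves exactly as in the uncapped model until she saturates.

**Lemma 4.1.**

1. *$\tau_i^{(t)}=\min\{M,P_i^{(t)}\}$.*
2. *If $P_i^{(t)}\le M$, then $q_{si}^{(t)}=(A^t)_{si}$ for all $s\in S$. This applies to every $i$ when $t\le\log_\Delta M$.*
3. *$\phi_i^{(t)}$ is nonincreasing in $t$ and lies in $[1/\Delta,1]$.*
4. *$T_i(M)\le\rho_i+\log_2M+2$. For all $M',h>0$, $\;T_i(M'e^h)-T_i(M')\le h/\log2+2$.*

*Proof.* Part 1 follows by induction. If some $j\in N(i)$ has $P_j^{(t)}\ge M$, then both sides equal $M$ in round $t+1$. Otherwise $\sigma_i^{(t+1)}=P_i^{(t+1)}$.

For part 2, recursion (1) gives $q_{si}^{(t)}\le(A^t)_{si}$, and by part 1 the sums over $s$ agree. Part 3 holds because $\sigma_i^{(t)}$ is nondecreasing and at most $\Delta M$.

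For part 4, fix a neighbor $j\ne i$. There are $2^k$ paths of length $k+1$ from $i$ to itself inside $\{i,j\}$, so $P_i^{(t+k+1)}\ge2^kP_i^{(t)}$. Apply this with $t=\rho_i$ and with $t=T_i(M')$. ∎

### 4.2 Interpretation of the Consensus

An agent's opinion enters the consensus in the rounds in which confidence around her is rising. To make this precise, put
$$\pi_i^{(t)}=\tau_i^{(t)}\sigma_i^{(t+1)},\qquad\pi_i^{(-1)}=0,\qquad\Pi=M^2\sum_j|N(j)|.$$
The sequence $\pi_i^{(t)}$ is nondecreasing. It vanishes for $t<\rho_i$ and equals $M^2|N(i)|$ for $t\ge T_i(M)+1$. We may therefore define a random agent $I$ and a random round $U$ by
$$\mathbb P(I=i,\ U=t)=\big(\pi_i^{(t)}-\pi_i^{(t-1)}\big)/\Pi .$$
The law of $I$ is proportional to $|N(i)|$ and does not depend on $S$ or $M$. Since $\pi_i^{(t)}\le\tau_i^{(t)}M|N(i)|$, we have
$$\rho_I\le U\le T_I(M)+1,\qquad \mathbb P\big(\tau_I^{(U)}\le\eta M\big)\le\eta\quad(0<\eta<1).\tag{4}$$
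We call the random probability vector $X_s=x_{sI}^{(U)}$, $s\in S$, the *first impression*.

**Proposition 4.2.** *For every $i$, $x_{si}^{(t)}\to c_s=\mathbb E X_s>0$. Moreover, for every $t$,*
$$c_s\ge\Pi^{-1}\sum_iq_{si}^{(t)}\sigma_i^{(t+1)}.\tag{5}$$

*Proof.* By (1) and the symmetry of $A$,
$$\sum_i\pi_i^{(t)}x_{si}^{(t+1)}=\sum_i\tau_i^{(t)}\sum_{j\in N(i)}q_{sj}^{(t)}=\sum_jq_{sj}^{(t)}\sigma_j^{(t+1)}=\sum_j\pi_j^{(t)}x_{sj}^{(t)}.$$
Induction on $t$ now gives
$$\sum_i\pi_i^{(t)}x_{si}^{(t)}=\sum_{u=0}^t\sum_i\big(\pi_i^{(u)}-\pi_i^{(u-1)}\big)x_{si}^{(u)}=\Pi\;\mathbb E\big[X_s\mathbf 1\{U\le t\}\big].$$
Once everyone is saturated, shares are updated by plain averaging over $N(i)$. They then converge to their average with weights $|N(i)|$, which is $\mathbb EX_s$ by the display. The display also gives (5), and (5) with $t=0$ gives $c_s>0$. ∎

## 5 Influence of Surrounded Seeds

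### 5.1 Small and Large Caps

Let $S_k$ be the set of seeds $s$ such that every agent within distance $k$ of $s$ is a seed. Thus $S_0=S$, and $S_1$ is the set of surrounded seeds.

A distant agent saturates soon after the news first reaches her, so the paths that carry it have few pauses. A path from a surrounded seed wastes its first step inside the cluster. A neighboring seed can spend that step on a pause anywhere along the route, and so has many more paths.

**Theorem 5.1.** *For every network, seed set, cap and $k\ge1$,*
$$\sum_{s\in S_k}c_s\le\mathbb E\left[\min\Big\{1,\ \frac{\Delta^2(\log_2M+3)}{\rho_I}\Big\}^k\right],$$
*where the minimum is $1$ if $\rho_I=0$.*

*Proof.* Fix $i$ and $t\ge\rho_i\ge1$. Give a path $\gamma=(\gamma_0,\dots,\gamma_t)$ the weight $W(\gamma)=\prod_{u=1}^t\phi_{\gamma_u}^{(u)}$. By (1), $q_{si}^{(t)}$ is the total weight of the paths of length $t$ from $s$ to $i$. Put $Q_k=\sum_{s\in S_k}q_{si}^{(t)}$.

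Given a path $\gamma$ from $S_k$ to $i$ and $1\le m\le t$, let
$$\gamma'=(\gamma_1,\dots,\gamma_m,\gamma_m,\gamma_{m+1},\dots,\gamma_t).$$
This is a path of length $t$ from $S_{k-1}$ to $i$ whose $m$th step is a pause. By Lemma 4.1(3),
$$W(\gamma')=\prod_{u=2}^m\phi_{\gamma_u}^{(u-1)}\cdot\phi_{\gamma_m}^{(m)}\cdot\prod_{u=m+1}^t\phi_{\gamma_u}^{(u)}\ge\frac{W(\gamma)}\Delta .$$
A path of length $t$ from $S$ to $i$ has at most $t-\rho_i$ pauses. Given $\gamma'$, there are thus at most $t-\rho_i$ choices for $m$, and at most $\Delta$ choices for $\gamma_0$. Summing over $(\gamma,m)$ gives $tQ_k\le\Delta^2(t-\rho_i)Q_{k-1}$. Since $Q_0=\tau_i^{(t)}$,
$$\sum_{s\in S_k}x_{si}^{(t)}\le\Big(\frac{\Delta^2(t-\rho_i)}t\Big)^k .$$
By (4) and Lemma 4.1(4), $0\le U-\rho_I\le\log_2M+3$. Now apply Proposition 4.2. ∎

In the other direction, the eigenvector equation holds as soon as $\log M$ is much larger than the diameter. No assumption on mixing is needed.

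**Theorem 5.2.** *If the network has diameter $D$ and $M>1$, then every surrounded seed $s$ satisfies*
$$\left|\frac{c_s}{\sum_{s'\in N(s)}c_{s'}}-\frac1r\right|\le6\log\Delta\,\sqrt{\frac D{\log M}} .$$

*Proof.* Put $n=\lfloor\log_\Delta M\rfloor+1$ and $E=4D\log\Delta$. It suffices to prove the bound $3\sqrt{E/n}$, so we may assume that $n\ge E$. In particular, $n\ge2D$.

Fix $j$ and let $a_t=(A^t)_{sj}$, so that $a_t\le r^t$. Some entry of $A^{n-2D}$ is at least $r^{n-2D}/N^2$, and any two agents are joined by a path of length exactly $D$. Since $N\le\Delta^D$ and $r\le\Delta$, it follows that $a_n\ge r^ne^{-E}$.

Apply Lemma 3.1 with $m=\lceil\sqrt{En}\rceil\le n$. It gives
$$\frac{e^{-E/m}}r-\frac mn\le\frac{a_{n-1}}{a_n}\le\frac{e^{E/m}}r+\frac mn .$$
Here $E/m\le\sqrt{E/n}\le1$, $m/n\le2\sqrt{E/n}$ and $r\ge2$. So $a_{n-1}/a_n$ is within $3\sqrt{E/n}$ of $1/r$.

By Lemma 4.1(2), $a_{n-1}/a_n$ equals $q_{sj}^{(n-1)}/\sum_{s'\in N(s)}q_{s'j}^{(n-1)}$. Bounds on this ratio that hold for all $j$ are preserved by (1), so they pass to the limit. ∎

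These two theorems imply Theorem 1.1.

### 5.2 Master Theorem

We first show that Lemma 3.1 survives the cap. The cap only removes weight from paths, and both bounds in that lemma are convex functions of the ratio.

**Lemma 5.3.** *Let $s$ be surrounded. Suppose that $Q=\sum_{s'\in N(s)}q_{s'i}^{(t)}>0$, and put $\xi=q_{si}^{(t)}/Q$. For integers $1\le m\le t_0\le\min\{t,\log_\Delta M\}$,*
$$P_i^{(t-m)}\ge Q\,(\xi-m/t_0)_+^{\,m},\qquad P_i^{(t+m)}\ge Q\,(\xi+m/t_0)^{-m}.$$

*Proof.* Write $a_u(j)=(A^u)_{sj}$ and $n=t_0+1$. Since $s$ is surrounded,
$$a_{u+1}(j)=\sum_{s'\in N(s)}(A^u)_{s'j}\le P_j^{(u)}.$$
By (1), there is a matrix $K$ with $0\le K\le A^{t-t_0}$ entrywise such that $q_{s'i}^{(t)}=\sum_jq_{s'j}^{(t_0)}K_{ji}$ for every seed $s'$. By Lemma 4.1(2),
$$Q=\sum_ja_n(j)K_{ji},\qquad Q\xi=\sum_ja_n(j)K_{ji}\,\xi_j,\qquad\text{where }\xi_j=\frac{a_{n-1}(j)}{a_n(j)}.$$
Terms with $a_n(j)=0$ are omitted, as they also have $a_{n-1}(j)=0$.

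Let $\psi_-(z)=(z-m/t_0)_+^m$ and $\psi_+(z)=(z+m/t_0)^{-m}$. Lemma 3.1 and Jensen's inequality give
$$P_i^{(t\pm m)}\ge\sum_ja_{n\pm m}(j)(A^{t-t_0})_{ji}\ge\sum_ja_n(j)K_{ji}\,\psi_\pm(\xi_j)\ge Q\,\psi_\pm(\xi).\qquad∎$$

For $h\ge2$, define
$$\beta_i(M)=\Gamma\Big(\frac{T_i(Me^h)-T_i(M)}h\Big).$$
Then $1/\beta_i(M)$ is the growth factor per round of agent $i$'s path count as it climbs from $M$ to $Me^h$. It is computed from powers of $A$ alone.

**Theorem 5.4 (Master Theorem).** *There is an absolute constant $C$ such that the following holds for every network, seed set, $M>1$ and $h\ge2$. Put*
$$\varepsilon=C\Big(\frac{\log h}h+\frac{h\log\Delta}{\log M}\Big).$$
*With probability at least $1-1/h$, every surrounded seed $s$ satisfies*
$$\beta_I(M)\sum_{s'\in N(s)}X_{s'}-\varepsilon\ \le\ X_s\ \le\ \beta_I(Me^{-h})\sum_{s'\in N(s)}X_{s'}+\varepsilon .$$
*In particular, if $S=N(o)$, then*
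$$\mathbb E\,\beta_I(M)-2\varepsilon\le c_o\le\mathbb E\,\beta_I(Me^{-h})+2\varepsilon.\tag{6}$$

*Proof.* The claim is trivial if $\varepsilon\ge1$. By taking $C$ large, we may thus assume that $h\ge10$ and $\log M\ge10h\log\Delta$. Put
$$t_0=\lfloor\tfrac12\log_\Delta M\rfloor,\qquad u_-=T_I(M)-T_I(Me^{-h}),\qquad u_+=T_I(Me^h)-T_I(M).$$
Then $t_0\ge2h+2$, and $u_\pm\le2h$ by Lemma 4.1(4).

We work on the event $\tau_I^{(U)}>M/h$, which has probability at least $1-1/h$ by (4). On it, $\Delta^U>M/h\ge\sqrt M$, so $U\ge t_0$. Let $Y=\sum_{s'\in N(s)}X_{s'}$. If $Y\le1/h$, both inequalities hold because $0\le X_s\le Y$. Otherwise Lemma 5.3 applies at $(I,U)$, with $Q\ge M/h^2$ and $\xi=X_s/Y$.

For the upper bound, take $m=u_-+2$. By (4), $U-m<T_I(Me^{-h})$, so $P_I^{(U-m)}<Me^{-h}$. The lemma gives $(\xi-m/t_0)_+^m\le h^2e^{-h}$, that is,
$$\xi\le\Gamma\Big(\frac{u_-+2}{h-2\log h}\Big)+\frac m{t_0}.$$

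For the lower bound, we may assume that $u_+\ge3$, since otherwise $\beta_I(M)\le2/h$. Take $m=u_+-2$. Then $U+m<T_I(Me^h)$, so $P_I^{(U+m)}<Me^h$. The lemma gives
$$\xi\ge\Gamma\Big(\frac{u_+-2}{h+2\log h}\Big)-\frac m{t_0}.$$

The arguments of $\Gamma$ differ from $u_\pm/h$ by $O(\log h/h)$, and $m/t_0=O(h\log\Delta/\log M)$. Since $\Gamma$ is $1$-Lipschitz, multiplying by $Y\le1$ proves the first claim. If $S=N(o)$, then $Y=1$ for $s=o$, and taking expectations gives (6). ∎

The two sides of (6) are the same function evaluated at nearby caps. They must therefore nearly agree for most caps.

**Corollary 5.5.** *Let $S=N(o)$, $\Lambda\ge4$ and $h=\sqrt\Lambda$, and write $c_o(M)$ for the weight under cap $M$. On every network,*
$$\frac1\Lambda\int_\Lambda^{2\Lambda}\big|c_o(e^u)-\mathbb E\,\beta_I(e^u)\big|\,du=O\Big(\frac{\log(\Lambda\Delta)}{\sqrt\Lambda}\Big).$$

*Proof.* By (6), the integrand is at most $\mathbb E\beta_I(e^{u-h})-\mathbb E\beta_I(e^u)+6\varepsilon$. The integral of the difference telescopes to at most $h$. ∎

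For a given sequence of caps, we use the Master Theorem in the following form. Part 2 shows that the typical distance in Theorem 5.1 is the right scale for a leader even when the diameter is much larger.

**Corollary 5.6.** *Consider a sequence of networks with $\Delta$ bounded, $S=N(o)$ and $M\to\infty$.*

1. *Suppose that, for $\alpha$ near $1$, $T_I(M^\alpha)/\log M$ converges in finite-dimensional distributions to a random function $\mathcal T(\alpha)$ that is almost surely differentiable at $1$. Then $c_o\to\mathbb E\,\Gamma(\mathcal T'(1))$.*
2. *If $\rho_I/\log M\to0$ in probability, then $c_o\ge1/r-o(1)$.*

*Proof.* For part 1, use (6) with $h=\eta\log M$ for a small fixed $\eta>0$. Up to $O(\eta)$, every limit point of $c_o$ is at least the first and at most the second of
$$\mathbb E\,\Gamma\Big(\frac{\mathcal T(1+\eta)-\mathcal T(1)}\eta\Big),\qquad\mathbb E\,\Gamma\Big(\frac{\mathcal T(1)-\mathcal T(1-\eta)}\eta\Big).$$
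Let $\eta\to0$ and use bounded convergence.

For part 2, the spectral theorem gives $(A^{2k+2})_{oo}\le r^2(A^{2k})_{oo}$. Since $(A^u)_{oo}$ is nondecreasing, $(A^{u+k})_{oo}\le r^{k+2}(A^u)_{oo}$ for all $u,k\ge0$. Also $P_i^{(t)}=(A^{t+1})_{oi}$, so for $t\ge\rho_i$,
$$P_i^{(t+m)}\le(A^{t+m+\rho_i+2})_{oo}\le r^{m+2\rho_i+4}(A^{t-\rho_i})_{oo}\le r^{m+2\rho_i+4}P_i^{(t)}.$$
With probability tending to $1$, we have $T_I(M)-1\ge\log_\Delta M-1\ge\rho_I$. Taking $t=T_I(M)-1$ then gives
$$T_I(Me^h)-T_I(M)\ge h/\log r-2\rho_I-5.$$
Choose $h\to\infty$ with $h=o(\log M)$ and $\rho_I/h\to0$ in probability, and apply (6). ∎

## 6 Regular Networks

Now let the network be $d$-regular, so that $I$ is uniform and the uncapped model weights all seeds equally. When $S=N(o)$, we write $\delta_i$ for the distance from $o$ to $i$, and $a_t(i)=(A^t)_{oi}$. Recall that $P_i^{(t)}=a_{t+1}(i)$. In (3), the entry $(B_\ell)_{oi}$ vanishes for $\ell<\delta_i$ and is at least $1$ for $\ell=\delta_i$.

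### 6.1 General Case

The covering tree limits the leader's weight on every regular network.

**Theorem 6.1.** *Let $d\ge2$, $S=N(o)$ and $M\ge2$. Then*
$$c_o\le\frac1N\sum_{i\ne o}b_d\Big(\frac{\log M}{\delta_i}\Big)+\frac1N+O_d\big((\log M)^{-1/4}\big).$$

*Proof.* Put $\Lambda=\log M$, which we may assume is large, and $h=\Lambda^{3/4}$. By (6), it suffices to show for each $i\ne o$ that
$$T_i(M)-T_i(Me^{-h})\le hR'(\Lambda/\delta_i)+O_d(\sqrt\Lambda).\tag{7}$$

Suppose first that $\rho_i\ge e^{\sqrt\Lambda}$, and let $k=\lceil2\sqrt\Lambda\rceil$. Inserting $k$ pauses into a shortest path gives $\binom{\rho_i+k}k\ge(\rho_i/k)^k\ge M$ paths. Both saturation times then lie in $[\rho_i,\rho_i+k]$, which proves (7).

Otherwise let $t=T_i(M)$, so that $a_t(i)<M$. By Lemma 4.1(4), $\log(t+1)=O(\sqrt\Lambda)$. Choose a positive $E=O_d(\sqrt\Lambda)$ bounding the error term in Lemma 3.2, and put
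$$m=\lceil hR'(\Lambda/\delta_i)+3E\rceil.$$
If $t\le m$, then (7) holds, so assume $t>m$.

Consider any $\ell\le t-m$ with $(B_\ell)_{oi}>0$. Put $z=\ell H(t/\ell)$ and $z'=\ell H((t-m)/\ell)$. By (3), $w_t(\ell)\le a_t(i)<M$, so $z\le\Lambda+E$. Since $R'$ is increasing, $R'<1$ and $\ell\ge\delta_i$,
$$m=\int_{z'}^zR'(u/\ell)\,du\le(z-z')R'(\Lambda/\delta_i)+E .$$
By the choice of $m$, this forces $z-z'>h+E$. Lemma 3.2 then gives $w_{t-m}(\ell)\le e^{-h}w_t(\ell)$.

Summing in (3), we obtain $a_{t-m}(i)\le e^{-h}a_t(i)<Me^{-h}$. Hence $T_i(Me^{-h})\ge t-m$, which proves (7). ∎

### 6.2 Cycle Case

We can now solve the example that separates the models of [1] and [2].

**Theorem 6.2.** *Seed three adjacent agents on the cycle of length $N$, with $o$ in the middle. If $N\to\infty$ and $(\log M)/N\to\kappa\in[0,\infty]$, then*
$$c_o\to\int_0^1b_2(2\kappa/u)\,du,$$
*where $b_2(\infty)=1/3$. The limit is $0$ only for $\kappa=0$, and it is $1/3$ only for $\kappa=\infty$.*

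*Proof.* The cases $\kappa=0$ and $\kappa=\infty$ follow from Theorems 5.1 and 5.2. Let $0<\kappa<\infty$.

The entries of $B_\ell$ are at most $2$. For $\ell\ge\delta_i$ and $y\ge1$, we have $w_t(\ell)\le\lambda(y)^ty^{-\delta_i}$, and the infimum defining $H$ may be restricted to $y\ge1$. So (3) and Lemma 3.2 give
$$\log a_t(i)=\delta_iH(t/\delta_i)+O(\log(t+1))\qquad(t\ge\delta_i\ge1).$$
For fixed $\alpha>0$, we have $T_i(M^\alpha)=O(N)$. Since $R$ is $1$-Lipschitz, it follows that
$$T_i(M^\alpha)=\delta_iR(\alpha\log M/\delta_i)+O(\log N).$$
Now $\delta_I/\log M$ converges in law to a variable $\zeta$ that is uniform on $(0,1/(2\kappa))$. Corollary 5.6(1) applies with $\mathcal T(\alpha)=\zeta R(\alpha/\zeta)$ and gives $c_o\to\mathbb E\,b_2(1/\zeta)$. ∎

### 6.3 Ramanujan Case

Fix $d\ge3$. A sequence of connected $d$-regular networks with $N\to\infty$ is *weakly Ramanujan* if every eigenvalue of $A-\mathrm{Id}$ other than $d$ has absolute value at most $2\sqrt{d-1}+o(1)$. We use three known facts.

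- A uniformly random $d$-regular network has this property with probability tending to $1$ (Friedman [4]).
- In a weakly Ramanujan sequence, $\delta_I/\log_{d-1}N\to1$ in probability, for any choice of $o$ [10, Corollary 5].
- Let $\mathsf U_\ell$ be the Chebyshev polynomials of the second kind, and let $\tilde A=(A-\mathrm{Id})/(2\sqrt{d-1})$. For $\ell\ge2$,
$$B_\ell=(d-1)^{\ell/2}\Big[\mathsf U_\ell(\tilde A)-\frac{\mathsf U_{\ell-2}(\tilde A)}{d-1}\Big]$$
(see [9]). Moreover, $|\mathsf U_\ell(x)|\le(\ell+1)e^{\ell\vartheta}$ when $\vartheta\ge0$ and $|x|\le\cosh\vartheta$.

*Proof of Theorem 1.2(1).* Put $\ell_*=\log_{d-1}N$, $\ell_0=\lfloor\ell_*-\sqrt{\ell_*}\rfloor$ and $z=\kappa\log(d-1)$, so that $\log M=z\ell_*$.

In any $d$-regular network, only $O((d-1)^{\ell_0})=o(N)$ agents have $\delta_i<\ell_0$. Theorem 6.1 therefore gives $\limsup c_o\le b_d(z)$. By (2), $b_d(z)<1/(d+1)$.

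Now let the networks be weakly Ramanujan. Fix $1<u<(d+1)/(d-2)$, and put $t=\lfloor u\ell_*\rfloor$ and $y=y(u)>d-1$. By (3) and Lemma 3.2,
$$\sum_{i:\,\delta_i\ge\ell_0}a_t(i)\le\sum_{\ell\ge\ell_0}2(d-1)^\ell\lambda(y)^ty^{-\ell}=O\big(N\lambda(y)^ty^{-\ell_0}\big)\le Ne^{\ell_*H(u)+o(\ell_*)}.$$
By Markov's inequality, $\log a_t(I)\le\ell_*(H(u)+o(1))$ with probability tending to $1$. The matching lower bound follows from $a_t(I)\ge w_t(\delta_I)$ and $\delta_I/\ell_*\to1$.

We invert this limit, using (2) and the monotonicity of $a_t(I)$ in $t$. Whenever $0<\alpha\kappa<\kappa_d$, we get $T_I(M^\alpha)/\log M\to R(\alpha z)/z$ in probability. Corollary 5.6(1) gives $c_o\to\Gamma(R'(z))=b_d(z)$. ∎

Above the threshold, the signals have spread evenly before most agents saturate. The cap then discounts nearly all paths by nearly the same factor.

*Proof of Theorem 1.2(2).* Let $k=|S|$. All estimates below are uniform in $S$. Let $t$ be the largest integer such that $\bar P:=kr^t/N\le M/2$. Then $\bar P$ is the average of the $P_i^{(t)}$, and $t\ge\log_r(MN/k)-2$.

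We first show that
$$\frac1N\sum_i\Big|\frac{P_i^{(t)}}{\bar P}-1\Big|\to0.\tag{8}$$
Let $\nu$ and $\mathbf u$ be the uniform distributions on $S$ and on all agents. The left side of (8) equals $\|\nu(A/r)^t-\mathbf u\|_1$. Let $\hat B_\ell$ be $B_\ell$ divided by its row sum. By (3), $(A/r)^t$ is a mixture of the $\hat B_\ell$, where $\ell$ is distributed as the distance traveled in $t$ steps by the random walk on the tree with self-loops.

This distance dominates a sum of independent steps equal to $1,0,-1$ with probabilities $(d-1)/r,\,1/r,\,1/r$. So, with probability tending to $1$, we have $\ell\ge(1-o(1))\frac{d-2}{d+1}t$. For such $\ell$, using $N/k\le N$,
$$\ell\log(d-1)\ge\frac{\kappa\log N+\log(N/k)}{1+\kappa_d}-o(\log N)\ge\log\frac Nk+\Big(\frac{\kappa-\kappa_d}{1+\kappa_d}-o(1)\Big)\log N .$$
Since $\ell\le t=O(\log N)$, the Chebyshev bound gives
$$\|\nu\hat B_\ell-\mathbf u\|_1\le\sqrt N\,\|(\nu-\mathbf u)\hat B_\ell\|_2\le N^{o(1)}\sqrt{N/k}\;(d-1)^{-\ell/2}\to0 .$$
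This proves (8).

We now follow the process through saturation. Choose positive $\eta\to0$ such that the left side of (8) is at most $\eta^2$. Call $j$ *good* if $|P_i^{(t)}/\bar P-1|\le\eta$ for all $i$ within distance $5$ of $j$. All but $r^5\eta N$ agents are good.

Let $j$ be good, and put $\bar\tau=\min\{M,r\bar P\}$. Note that $r^2\bar P>rM/2\ge2M$. For $\eta\le1/2$, Lemma 4.1 gives the following.

- $q_{sj}^{(t)}=(A^t)_{sj}$ for every seed $s$.
- $\tau^{(t+1)}$ lies between $(1-\eta)\bar\tau$ and $(1+\eta)\bar\tau$ within distance $4$ of $j$.
- $\tau^{(t+2)}=M$ within distance $3$ of $j$.

Hence each of the $r^2$ paths $(j,j',i)$ satisfies $\sigma_i^{(t+3)}=rM$ and
$$\phi_{j'}^{(t+1)}\phi_i^{(t+2)}\ge\frac{(1-\eta)\bar\tau}{(1+\eta)r\bar P}\cdot\frac M{(1+\eta)r\bar\tau}\ge(1-3\eta)\frac M{r^2\bar P}.$$
Apply (5) in round $t+2$, with $\Pi=M^2rN$, and keep only these paths. We obtain
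$$c_s\ge\underline c_s:=\frac{1-3\eta}{N\bar P}\sum_{j\text{ good}}(A^t)_{sj}.$$
Since $N\bar P=kr^t$, we also have $\underline c_s\le1/k$. Finally,
$$\sum_s\underline c_s\ge(1-3\eta)(1-\eta)(1-r^5\eta)\to1.$$
The probability vectors $(c_s)$ and $(1/k)$ both dominate $(\underline c_s)$, so their $\ell^1$ distance is at most $2(1-\sum_s\underline c_s)\to0$. ∎

## 7 Applications

We return to Gaussian signals, for which the consensus has variance $\sum_sc_s^2$ and the optimal variance is $1/|S|$.

### 7.1 Geographic Networks

By the Cauchy–Schwarz inequality,
$$\sum_sc_s^2\ge\frac{\big(1-\sum_{s\in S_1}c_s\big)^2}{|S\setminus S_1|}$$
whenever $S$ is not the whole network. In the regime of Theorem 1.1(1), a cluster is therefore worth no more signals than it has boundary members.

For example, seed a fixed $k\times k$ block, $k\ge3$, in a square grid torus with $N$ agents. If $\log M=o(\sqrt N)$, the variance is at least $(1-o(1))/(4k-4)$, whereas the uncapped model gives $1/k^2$. This covers every cap that is polynomial in the population. On such networks, letting agents communicate confidence does not remove the cost of clustered seeding unless that confidence can become enormous.

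### 7.2 Agents Who Know the Population Size

An agent who knows that there are $N$ people knows that there are at most $N$ signals, which suggests the cap $M=N$. The thresholds $\kappa_d$ decrease in $d$, and their approximate values are as follows.

| $d$ | 3 | 4 | 5 | 6 | 7 |
|---|---|---|---|---|---|
| $\kappa_d$ | 7 | 2.66 | 1.58 | 1.12 | 0.86 |

By Theorem 1.2, with $M=N$ a large random $d$-regular network attains the optimal variance asymptotically for every seed set of bounded size if and only if $d\ge7$. For $3\le d\le6$, no sequence of $d$-regular networks does so. For $d=3$, the best possible limiting weight of a leader seeded together with her neighbors is $b_3(\log2)\approx0.125$, about half of her fair share.
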